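# Optimal Margins of Kernels for Permutations on Pairwise Comparison Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Kendall kernel can be improved, in worst-case radius-margin ratio, on the top scoring pair classifiers that motivated it. For majority votes of $k$ disjoint pairwise comparisons among $n$ items, its ratio is $k\binom n2$. We show that the best ratio over all positive definite kernels is asymptotically one third of this, uniformly over odd $k$ with $3\le k\le (n-5)/2$. For a single comparison the exponent drops, and the best ratio is $\frac9{10}n^{5/3}+O(n^{4/3})$. Both optima are attained asymptotically by explicit kernels computable in $O(n\log n)$ operations. The single comparison is the only exception: every other nonconstant rule on the relative order of a fixed number of items has ratio $\Omega(n^2)$ under every kernel.

## 1 Introduction

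Many classifiers for rank data look at only a few pairs of items. The top scoring pair (TSP) rule of [9] assigns a label according to which of two genes is more expressed, and the $k$-TSP rule of [19] takes a majority vote over $k$ disjoint pairs. The relevant pairs are unknown and have to be learned.

Kernel methods avoid searching for them. Jiao and Vert [12] showed that the Kendall tau correlation is a positive definite kernel whose features are all $\binom n2$ pairwise comparisons. Every $k$-TSP rule is therefore linear in its feature space, while the kernel costs only $O(n\log n)$ to evaluate. Polynomial, weighted and high-order variants followed [15, 13]. The classical guarantees for the perceptron [16] and for Support Vector Machines (SVMs) [20] depend, however, on the squared ratio between the radius of the embedded data and the margin of separation. One may thus ask whether any kernel separates these rules with a better ratio than the Kendall kernel does.

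Answering this requires bounds that hold for all kernels at once. Most concept classes have no embedding with a good margin [2], and spectral methods bound the margin of a given class [7, 8, 14]. The closest earlier work is that of Forster, Schmitt, Simon and Suttorp [8], who found the optimal margin for singletons and, asymptotically, for half intervals. For permutations, Mania et al. [15] computed the Fourier transform of the Kendall kernel and compared the expressive power of several kernels. We know of no previous determination of the optimal margin for pairwise comparison rules. For a single comparison, the bound of [7] is of order $n$, whereas the Kendall kernel has a ratio of order $n^2$.

In this paper we find the optimal ratio, with its leading constant for TSP and $k$-TSP rules. The results as $n\to\infty$ are as follows.

| Rule, on unknown items | Kendall kernel | Best kernel |
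|---|---|---|
| One comparison | $\binom n2$ | $(\frac9{10}+o(1))\,n^{5/3}$ |
| Majority of $k$ disjoint comparisons, $k$ odd, $3\le k\le\frac{n-5}2$ | $k\binom n2$ | $(\frac13+o(1))\,k\binom n2$ |
| Any other fixed nonconstant rule that the Kendall kernel separates | $\Theta(n^2)$ | $\Theta(n^2)$ |

The lower bounds are unconditional. They allow kernels that are expensive to compute, that use comparisons of any order, or that depend on the names of the items.

Section 2 defines the ratio and recalls the spectral method. Sections 3, 4 and 5 treat single comparisons, majority votes and general rules. Section 6 relates the optimal kernels to known ones, and Section 7 gives consequences for learning algorithms. The three theorems are proved in the appendix.

## 2 The margin of a kernel for permutations

We write $[1,n]=\{1,\dots,n\}$ and denote the symmetric group by $\mathbb S_n$. For $\sigma\in\mathbb S_n$, the rank of item $i$ is $\sigma(i)$. Expectations and norms $\|\cdot\|_q$ on $\mathbb S_n$ refer to the uniform probability measure. The *Kendall kernel* $K_\tau$ is the kernel with feature map
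$$\Phi_\tau(\sigma)=\binom n2^{-1/2}\big(\operatorname{sign}(\sigma(i)-\sigma(j))\big)_{i<j}.$$

A *rule* is a function $f:\mathbb S_n\to\{-1,1\}$. Applying it to other items gives the rules $f^\pi(\sigma)=f(\sigma\pi)$, for $\pi\in\mathbb S_n$. For odd $k\le n/2$, the $k$-TSP rules are the $f_k^\pi$, where
$$f_k=\operatorname{sign}\sum_{l=1}^k v_l,\qquad v_l(\sigma)=\operatorname{sign}\big(\sigma(2l-1)-\sigma(2l)\big).$$

Let $K$ be a positive definite kernel with feature map $\Phi$, and let $R^2=\max_\sigma K(\sigma,\sigma)>0$. Its *radius-margin ratio* on $f$ is
$$\Gamma(K,f)=R^2\max_{\pi}\ \min_{\mathbf w,w_0}\Big\{\|\mathbf w\|^2:\ f^\pi(\sigma)\big(\mathbf w^\top\Phi(\sigma)+w_0\big)\ge1\ \text{ for all }\sigma\Big\},\tag{1}$$
with $\min\emptyset=\infty$. The maximum over $\pi$ expresses that the kernel is chosen before the relevant items are known. We study
$$\Gamma^*(f)=\inf_K\Gamma(K,f).$$

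**Proposition 1.** *For odd $k\le n/2$, we have $\Gamma(K_\tau,f_k)=k\binom n2$.*

*Proof.* Here $R=1$, and weights $\pm\binom n2^{1/2}$ on the $k$ relevant pairs are feasible in (1). Conversely, fix one of these pairs. Choose a permutation in which its two items are adjacent and the other votes cancel. Swapping the two items changes the label. It changes only one coordinate of $\Phi_\tau$, and by $2\binom n2^{-1/2}$. The weight of that coordinate therefore has absolute value at least $\binom n2^{1/2}$. □

For lower bounds we use Fourier analysis on $\mathbb S_n$ [3]. The irreducible orthogonal representations $\rho_\lambda$, of dimensions $d_\lambda$, are indexed by the partitions $\lambda$ of $n$. For $\psi:\mathbb S_n\to\mathbb R$, let
$$\hat\psi(\lambda)=\mathbb E_\sigma\,\psi(\sigma)\rho_\lambda(\sigma),\qquad \nu(\psi)=\max_\lambda\|\hat\psi(\lambda)\|_{\rm op}.$$
We call a nonzero $\psi$ a *certificate* for $f$ if $\mathbb E\psi=0$ and $f\psi\ge0$ everywhere. The next lemma is the known weighted spectral bound (see [7, 8, 14]), written for a group.

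**Lemma 1.** *Let $\psi$ be a certificate for $f$. For every kernel $K$ there is a $\pi$ such that, for all $\mathbf w$ and $w_0$,*
$$\mathbb E_\sigma\,\psi(\sigma\pi)\big(\mathbf w^\top\Phi(\sigma)+w_0\big)\le\nu(\psi)\,R\,\|\mathbf w\|.\tag{2}$$
*In particular, $\Gamma^*(f)\ge\|\psi\|_1^2/\nu(\psi)^2$.*

*Proof.* For a real function $g$, the function $h(\pi)=\mathbb E_\sigma\psi(\sigma\pi)g(\sigma)$ satisfies $\hat h(\lambda)=\hat g(\lambda)^\top\hat\psi(\lambda)$. Plancherel's formula gives $\|h\|_2\le\nu(\psi)\|g\|_2$. Applying this to each coordinate of $\Phi$ yields
$$\mathbb E_\pi\big\|\mathbb E_\sigma\psi(\sigma\pi)\Phi(\sigma)\big\|^2\le\nu(\psi)^2R^2 .$$
Choose $\pi$ for which the squared norm is at most its average. Then (2) follows from $\mathbb E\psi=0$ and the Cauchy–Schwarz inequality. If $(\mathbf w,w_0)$ is feasible in (1) for this $\pi$, the left side of (2) is at least $\|\psi\|_1$. □

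The work lies in constructing certificates. As in the pattern matrix method [18], they must be almost orthogonal to functions of low degree, which here are functions of the rank of a single item.

## 3 The optimal kernel for a single comparison

Two items that are far apart can be compared using only the $n$ ranks as features. Pairwise features are needed only for items that are close. We build a kernel that balances these two kinds of features. Define centered ranks and scores by
$$u_x=\frac{2x-n-1}{n},\qquad z_x=n^{1/3}\sin\Big(\frac13\arcsin u_x\Big),\qquad x\in[1,n].$$
Let $\theta(s)=\operatorname{sign}(s)\,(1-|s|)_+$, and set
$$K_1(\sigma,\sigma')=4\sum_i z_{\sigma(i)}z_{\sigma'(i)}+\sum_{i<j}\theta\big(z_{\sigma(i)}-z_{\sigma(j)}\big)\,\theta\big(z_{\sigma'(i)}-z_{\sigma'(j)}\big).\tag{3}$$

**Theorem 1.** *The kernel $K_1$ is positive definite and, once the scores are tabulated, can be evaluated in $O(n\log n)$ arithmetic operations. Both $\Gamma(K_1,f_1)$ and $\Gamma^*(f_1)$ are equal to*
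$$\frac9{10}\,n^{5/3}+O(n^{4/3}).$$

The scores $z_x$ are quantiles of the parabolic, or Epanechnikov, density [5]. The following calculation, which the proof does not use, explains this choice. Quantiles of a slowly varying density $p$ with standard deviation $s_p$ lead to a ratio of about
$$\Big(\sqrt{2n}\,s_p+n\sqrt{\tfrac13\textstyle\int p^2}\Big)^2 .$$
Optimizing the scale of $p$ gives the exponent $5/3$. Optimizing its shape amounts to minimizing $s_p\int p^2$, the problem that Hodges and Lehmann [11] solved to find the lowest efficiency of the Wilcoxon test.

## 4 Extension to majority votes

The gain in Theorem 1 comes from letting a distant pair contribute more than a close pair. In a majority vote, one distant pair could then outweigh two close ones. We show that no kernel escapes this difficulty, so that only a constant factor can be gained. The best factor is obtained with
$$K_2(\sigma,\sigma')=\binom n2K_\tau(\sigma,\sigma')-(n-\sqrt n)\sum_i u_{\sigma(i)}u_{\sigma'(i)}.\tag{4}$$

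**Theorem 2.** *The kernel $K_2$ is positive definite and can be evaluated in $O(n\log n)$ arithmetic operations. For every $\epsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all odd $k$ with $3\le k\le(n-5)/2$,*
$$(1-\epsilon)\frac{kn^2}6\ \le\ \Gamma^*(f_k)\ \le\ \Gamma(K_2,f_k)\ \le\ \Big(1+\frac2{\sqrt n}\Big)^2\frac{kn^2}6 .$$

By Proposition 1, the ratio of the Kendall kernel can thus be improved asymptotically by a factor of exactly 3. The same kernel is optimal for all these $k$, and it uses only pairwise statistics.

## 5 Extension to arbitrary rules on a few items

Fix an integer $t$ and a function $F$ from the orderings of $t$ items to $\{-1,1\}$. For $n\ge t$, let $f_F(\sigma)$ be the value of $F$ on the ordering that $\sigma$ induces on the items $1,\dots,t$. Weighted votes, conjunctions and decision trees of comparisons all have this form. We call $F$ a *single comparison* if $f_F(\sigma)=\operatorname{sign}(\sigma(a)-\sigma(b))$ for two items $a,b$.

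**Theorem 3.** *If $F$ is neither constant nor a single comparison, there is a $c_F>0$ such that $\Gamma^*(f_F)\ge c_Fn^2$ for all sufficiently large $n$. If, in addition, $\Gamma(K_\tau,f_F)$ is finite for some $n\ge t$, then $\Gamma(K_\tau,f_F)$ and $\Gamma^*(f_F)$ are both $\Theta(n^2)$.*

Hence no fixed rule has an optimal exponent strictly between $5/3$ and $2$. The theorem even covers rules that are linearly separable in $n$ dimensions. An example is "item 1 is ranked above items 2 and 3", which is the sign of $3^{\sigma(1)}-3^{\sigma(2)}-3^{\sigma(3)}$. No certificate for such a rule is exactly orthogonal to all functions of one rank. We make its correlation with them exponentially small by a doubling argument, in the spirit of weight lower bounds for perceptrons [1].

## 6 Relation to the weighted Kendall kernels

Jiao and Vert [13] introduced the kernels $\sum_{i,j}U_{\sigma(i),\sigma(j)}U_{\sigma'(i),\sigma'(j)}$ and proposed to choose the matrix $U$ by hand or to learn it. Both $K_1$ and $K_2$ belong to this family, with $U$ antisymmetric off the diagonal; see (3) and (7). Theorems 1 and 2 therefore identify weights that are asymptotically optimal for TSP rules, even among kernels outside the family.

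Writing $\rho_S$ for Spearman's correlation, (4) reads
$$\binom n2^{-1}K_2=K_\tau-\frac23\Big(1+\frac1n\Big)\Big(1-\frac1{\sqrt n}\Big)\rho_S .$$
Thus $K_2$ removes almost all of the projection of Kendall's tau on linear rank statistics. This projection is classical [10], and it corresponds to one of the two nonzero Fourier coefficients of $K_\tau$ found in [15]. The upper bound in Theorem 2 follows quickly from that decomposition, and the main content of the theorem is the lower bound.

## 7 Application: Learning from rankings and learning to rank

In this section, either $k=1$ or $k$ is odd with $3\le k\le(n-5)/2$.

The *margin perceptron* starts from $\mathbf w=0$ and adds $y\Phi(\sigma)$ to $\mathbf w$ whenever it sees an example $(\sigma,y)$ with $y\,\mathbf w^\top\Phi(\sigma)<R^2$. We say that it has converged when no correctly labeled permutation would cause an update.

**Corollary 1.** *For every kernel there is a $k$-TSP rule on which the margin perceptron needs at least $\Gamma^*(f_k)/3$ updates to converge, in any order of presentation. With $K_1$ if $k=1$, and $K_2$ otherwise, it makes at most $(3+o(1))\Gamma^*(f_k)$ updates on every $k$-TSP rule.*

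*Proof.* After $m$ updates, $\|\mathbf w\|^2\le3mR^2$. At convergence $\mathbf w/R^2$ is feasible in (1), so $3m\ge\Gamma(K,f_k)$ for the worst $\pi$. For the upper bound we argue as in [16]. The separators $\mathbf w^*$ constructed in the appendix have no offset, so $m\le\mathbf w^\top\mathbf w^*\le\sqrt{3m}\,R\|\mathbf w^*\|$. □

Allowing a soft margin does not change the order of the norm that is required.

**Corollary 2.** *For every kernel there are a $k$-TSP rule and a distribution on $\mathbb S_n$ under which every predictor $\mathbf w^\top\Phi+w_0$ has expected hinge loss at least*
$$1-(1+o(1))\,\frac{R\|\mathbf w\|}{\sqrt{\Gamma^*(f_k)}} .$$

*Proof.* The appendix gives certificates with $\|\psi\|_1^2/\nu(\psi)^2=(1-o(1))\Gamma^*(f_k)$. Take $\pi$ from Lemma 1, the rule $f_k^\pi$, and the density $|\psi(\sigma\pi)|/\|\psi\|_1$. The claim follows from (2) and $\max(0,1-s)\ge1-s$. □

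In learning to rank, the roles are exchanged: examples are ordered pairs of items, and the unknown rule is a total ranking. Without offsets, the optimal ratio is symmetric in examples and rules. Theorem 1 also holds without offsets, because its upper bound uses none. Hence the best ratio of an embedding of ordered pairs that makes every total ranking a homogeneous half-space is again $\frac9{10}n^{5/3}+O(n^{4/3})$. The usual embedding $(i,j)\mapsto \mathbf e_i-\mathbf e_j$ forces the $n$ weights to be at least 1 apart, and has ratio $n(n^2-1)/6$.

## 8 Conclusion and discussion

In worst-case radius-margin ratio, the Kendall kernel can be improved by a factor of order $n^{1/3}$ for a single comparison, and asymptotically by a factor of 3 for majority votes of $k$ disjoint comparisons with $3\le k\le(n-5)/2$. For any other fixed nonconstant rule that it separates, the possible gain is bounded. The first two gains are achieved at the same $O(n\log n)$ cost.

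These results concern margins and norms. They are not lower bounds on the number of samples needed for small classification error. For instance, single comparisons are linear in the rank vector, so dimension-based bounds of order $n$ apply to them. We do not know whether all 3-TSP rules can be made linear in $o(n^2)$ dimensions when the margin is unrestricted. We have not tested $K_1$ and $K_2$ on data.

## References

[1] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Comput. Complexity*, 4:339–349, 1994.

[2] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, 3:441–461, 2002.

[3] P. Diaconis. *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.

[4] D. Ellis, E. Friedgut, and H. Pilpel. Intersecting families of permutations. *J. Amer. Math. Soc.*, 24:649–682, 2011.

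[5] V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.*, 14:153–158, 1969.

[6] P. M. Fenwick. A new data structure for cumulative frequency tables. *Softw. Pract. Exp.*, 24:327–336, 1994.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65:612–625, 2002.

[8] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Mach. Learn.*, 51:263–281, 2003.

[9] D. Geman, C. d'Avignon, D. Q. Naiman, and R. L. Winslow. Classifying gene expression profiles from pairwise mRNA comparisons. *Stat. Appl. Genet. Mol. Biol.*, 3(1):Article 19, 2004.

[10] J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

[11] J. L. Hodges and E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.*, 27:324–335, 1956.

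[12] Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. *IEEE Trans. Pattern Anal. Mach. Intell.*, 40:1755–1769, 2018.

[13] Y. Jiao and J.-P. Vert. The weighted Kendall and high-order kernels for permutations. In *Proceedings of ICML*, 2018. arXiv:1802.08526.

[14] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27:439–463, 2007.

[15] H. Mania, A. Ramdas, M. J. Wainwright, M. I. Jordan, and B. Recht. On kernel methods for covariates that are rankings. *Electron. J. Stat.*, 12:2537–2577, 2018.

[16] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[17] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra*, 45:132–181, 1977.

[18] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40:1969–2000, 2011.

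[19] A. C. Tan, D. Q. Naiman, L. Xu, R. L. Winslow, and D. Geman. Simple decision rules for classifying human cancers from gene expression profiles. *Bioinformatics*, 21:3896–3904, 2005.

[20] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## A Proof of theorems

The *level* of a partition $\lambda$ is $n-\lambda_1$. Let $M_j(\psi)$ be the matrix whose rows are indexed by $j$-tuples $\mathbf x$ of distinct ranks, whose columns are indexed by $j$-tuples $\mathbf a$ of distinct items, and whose entries are $\mathbb E_\sigma\,\psi(\sigma)\mathbb 1_{\{\sigma(\mathbf a)=\mathbf x\}}$. We use three standard facts.

**(F1)** By Plancherel's formula, $\|\hat\psi(\lambda)\|_{\rm op}^2\le\|\psi\|_2^2/d_\lambda$ [3].

**(F2)** The irreducible constituents of the permutation representation on $j$-tuples are exactly those of level at most $j$ [3, 4]. Their matrix coefficients therefore span the same space as the functions of the ranks of $j$ items. At these levels, $\|\hat\psi(\lambda)\|_{\rm op}\le\|M_j(\psi)\|_{\rm F}$, the Frobenius norm.

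**(F3)** At level 2, $d_\lambda\ge n(n-3)/2$. For each fixed $j$ there is a $c_j>0$ such that $d_\lambda\ge c_jn^j$ whenever the first row and the first column of $\lambda$ both have length at most $n-j$ [17, 4]. Note that $\lambda_1\ge5$ forces the first column to have length at most $n-4$.

### A.1 Single comparisons

*Proof of Theorem 1.* Formula (3) is an inner product, so $K_1$ is positive definite.

To evaluate it, put $(a_i,b_i)=(z_{\sigma(i)},z_{\sigma'(i)})$. For fixed $i$, the term $\theta(a_i-a_j)\theta(b_i-b_j)$ vanishes unless $(a_j,b_j)$ lies in one of four open unit squares. On each square it is a linear combination of $1,a_j,b_j,a_jb_j$, with coefficients depending only on $i$ and the square. We thus need $O(n)$ weighted sums over rectangles in a set of $n$ points. A sweep in the first coordinate, with a prefix-sum tree [6] in the second, computes them in $O(n\log n)$ operations.

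**Estimates on the scores.** Let $A=n^{1/3}/2$ and $p(z)=\frac3{4A}(1-z^2/A^2)_+$. Then
$$\int z^2p=\frac{A^2}5,\qquad\int p^2=\frac3{5A},$$
and $p$ is Lipschitz with constant $3/(2A^2)$. By the identity $\sin3\alpha=3\sin\alpha-4\sin^3\alpha$, the score $z_x$ is the quantile of $p$ of order $(x-\frac12)/n$. Dividing $[-A,A]$ into $n$ intervals of mass $1/n$ shows that
$$\Big|\sum_xg(z_x)-n\int gp\Big|\le\text{the total variation of $g$ on }[-A,A].\tag{5}$$
Define
$$Z=\sum_xz_x^2,\qquad S_q=\sum_{x,y}|\theta(z_x-z_y)|^q,\qquad D_x=\sum_y\theta(z_x-z_y).$$
We claim that, up to errors $O(n^{4/3})$,
$$Z=\tfrac1{20}n^{5/3},\qquad S_1=\tfrac65n^{5/3},\qquad S_2=\tfrac45n^{5/3},\qquad\sum_xD_x^2=\tfrac45n^{5/3}.\tag{6}$$

The first estimate is (5) with $g(z)=z^2$. For $q=1,2$, (5) and the Lipschitz bound give
$$\sum_y|\theta(z_x-z_y)|^q=n\,p(z_x)\int|\theta|^q+O(n/A^2).$$
Summing over $x$ and using (5) again yields $S_q=\frac{3n^2}{5A}\int|\theta|^q+O(n^2/A^2)$. Since $\int|\theta|=1$ and $\int\theta^2=\frac23$, the next two estimates follow.

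Finally, (5) gives $D_x=n\int\theta(s)p(z_x-s)\,ds+O(1)$. The function $\theta$ is odd and $\int s\theta(s)\,ds=\frac13$. If $|z_x|\le A-1$, then $p$ is quadratic on the range of integration, so
$$D_x=-\tfrac n3\,p'(z_x)+O(1)=4z_x+O(1).$$
There are $O(n/A^2)=O(A)$ other values of $x$, and for them $D_x=O(A)$ by the Lipschitz bound. Hence $\sum_xD_x^2=16Z+O(nA)$, which proves (6).

**Upper bound.** The features of $K_1$ are $2z_{\sigma(i)}$ and $\theta(z_{\sigma(i)}-z_{\sigma(j)})$ for $i<j$. Therefore
$$R^2=4Z+\tfrac12S_2=\tfrac35n^{5/3}+O(n^{4/3}).$$
For $s=z_{\sigma(i)}-z_{\sigma(j)}\ne0$, we have $s+\theta(s)=\operatorname{sign}(s)\max(1,|s|)$. So the weights $\frac12,-\frac12,\pm1$ on three features are feasible for the comparison of $i$ with $j$. They have $\|\mathbf w\|^2=\frac32$, which gives $\Gamma(K_1,f_1)\le\frac9{10}n^{5/3}+O(n^{4/3})$.

**Lower bound.** The function $\psi(\sigma)=\theta(z_{\sigma(1)}-z_{\sigma(2)})$ is a certificate for $f_1$, with
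$$\|\psi\|_1=\frac{S_1}{n(n-1)},\qquad\|\psi\|_2^2=\frac{S_2}{n(n-1)}.$$
Its Fourier coefficients vanish above level 2 by (F2). At level 2, (F1) and (F3) bound their squared norms by $2S_2/(n^2(n-1)(n-3))$.

The first two columns of $M_1(\psi)$ are $\pm(D_x)_x/(n(n-1))$. The other columns vanish, because $\psi$ changes sign when items 1 and 2 are exchanged. So the squared norms at levels 0 and 1 are at most $2\sum_xD_x^2/(n(n-1))^2$.

By (6), both bounds equal $\frac85n^{-7/3}(1+O(n^{-1/3}))$. Lemma 1 now gives
$$\Gamma^*(f_1)\ge\frac{(6/5)^2\,n^{-2/3}}{(8/5)\,n^{-7/3}}\big(1-O(n^{-1/3})\big)=\frac9{10}n^{5/3}-O(n^{4/3}).\qquad\square$$

### A.2 Majority votes

We first construct a continuous certificate for three votes. On $[0,1]^2$, let
$$r(x,y)=\operatorname{sign}(x-y)-2(x-y).$$
Direct integration gives $\int r(x,y)\,dy=0$ for every $x$, and $\iint r^2=\frac13$. We call a function *piecewise polynomial* if it is a finite sum of polynomials multiplied by indicators of sets defined by finitely many linear inequalities. A *marginal* is obtained by integrating out the other coordinates.

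**Lemma 2.** *For every $\delta>0$ there is a piecewise polynomial function $\varphi(x_1,y_1,x_2,y_2,x_3,y_3)$ on $[0,1]^6$, symmetric in the three pairs, such that:*

*(a) $\varphi$ changes sign when $x_l$ and $y_l$ are exchanged in all three pairs;*

*(b) $\int|\varphi|=1$, and $\sum_l\operatorname{sign}(x_l-y_l)=\operatorname{sign}\varphi$ wherever $\varphi\ne0$;*

*(c) the marginal on $(x_l,y_l)$ is $r$, so that all marginals on one coordinate vanish;*

*(d) every marginal on two coordinates from different pairs is continuous and has $L^2$ norm at most $\delta$.*

*Proof.* For a function $H$ on the square, write $H^\top(x,y)=H(y,x)$. If $H$ is a probability density, write its first and second marginals as $m_H+d_H$ and $m_H-d_H$. Transposition preserves $m_H$ and negates $d_H$.

The positive part $r_+$ has integral $\frac5{24}$ on $\{x>y\}$ and $\frac1{24}$ on $\{x<y\}$. Hence
$$P=\tfrac{24}5\,r_+\mathbb 1_{\{x>y\}},\qquad Q=24\,r_+\mathbb 1_{\{x<y\}}$$
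are probability densities, and $5P+Q=24r_+$. Since $r_+-r_+^\top=r$ has zero marginals, we get $5d_P+d_Q=0$.

For $h>0$, let $N$ be the probability density proportional to $m_P(x)\mathbb 1_{\{0<x-y<h\}}$. All three densities are piecewise polynomial and have continuous marginals. By bounded convergence, $m_N\to m_P$ and $d_N\to0$ in $L^2$ as $h\to0$.

Let $\mu$ be the average, over the six orders of the three pairs, of the density
$$\tfrac14\,P\otimes N\otimes N^\top+\tfrac12\,P\otimes P\otimes N^\top+\tfrac14\,Q\otimes N\otimes N .$$
Let $\mu^\top$ be obtained by transposing all three pairs, and set $\varphi=(\mu-\mu^\top)/2$. Each term of $\mu$ has two positive votes and one negative vote, which gives (a) and (b).

The marginal of $\mu$ on one pair is
$$\tfrac13\big(\tfrac54P+\tfrac14Q+\tfrac34N+\tfrac34N^\top\big)=2r_++\tfrac14(N+N^\top),$$
which gives (c).

For (d), take one coordinate from each of two independent pairs with densities $H$ and $H'$. Their joint density is $(m_H+\varepsilon d_H)\otimes(m_{H'}+\varepsilon'd_{H'})$, where the signs $\varepsilon,\varepsilon'$ specify the coordinates. Subtracting the corresponding density for the transposed pairs and halving leaves $\varepsilon\,d_H\otimes m_{H'}+\varepsilon'\,m_H\otimes d_{H'}$.

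The marginals in (d) are therefore $(\varepsilon W^\top+\varepsilon'W)/6$, where $W$ is the weighted sum of $\sum_{l\ne l'}m_{H_l}\otimes d_{H_{l'}}$ over the three terms $H_1\otimes H_2\otimes H_3$ of the mixture. They are continuous. As $h\to0$, we have in $L^2$
$$W\to m_P\otimes\big(\tfrac14\cdot2d_P+\tfrac12\cdot4d_P+\tfrac14\cdot2d_Q\big)=\tfrac12\,m_P\otimes(5d_P+d_Q)=0 .$$
Taking $h$ small enough proves (d). □

*Proof of Theorem 2.* **Upper bound.** The cost of evaluating (4) is that of $K_\tau$ plus $O(n)$. Put
$$r_{ij}(\sigma)=\operatorname{sign}(\sigma(i)-\sigma(j))-u_{\sigma(i)}+u_{\sigma(j)} .$$
Expanding, and using $\sum_j\operatorname{sign}(\sigma(i)-\sigma(j))=nu_{\sigma(i)}$ and $\sum_xu_x=0$, we obtain
$$K_2(\sigma,\sigma')=\sum_{i<j}r_{ij}(\sigma)r_{ij}(\sigma')+\sqrt n\sum_iu_{\sigma(i)}u_{\sigma'(i)}.\tag{7}$$
So $K_2$ is positive definite. Since $\sum_xu_x^2=(n^2-1)/(3n)$,
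$$R^2=\frac{(n-1)(n-2)}6+\frac{n^2-1}{3\sqrt n}\le\frac{n^2}6\Big(1+\frac2{\sqrt n}\Big).$$
Each vote equals $r_{ij}+u_{\sigma(i)}-u_{\sigma(j)}$, which has squared weight norm $1+2/\sqrt n$ in the features of (7). Disjoint pairs use disjoint features. The sum of the $k$ votes is thus feasible with $\|\mathbf w\|^2=k(1+2/\sqrt n)$, which proves the upper bound.

**The certificate.** Fix $\delta>0$ and take $\varphi$ from Lemma 2. In the rest of the proof, constants and $o(1)$ terms may depend on $\varphi$ but not on $k$.

For a set $T=\{l_1,l_2,l_3\}\subset[1,k]$ of three pairs, define
$$\varphi_T(\sigma)=\varphi\Big(\tfrac{\sigma(2l_1-1)}n,\tfrac{\sigma(2l_1)}n,\dots,\tfrac{\sigma(2l_3-1)}n,\tfrac{\sigma(2l_3)}n\Big),\qquad V_T=\sum_{l\notin T}v_l,\qquad\beta_T=\frac{\mathbb 1_{\{V_T=0\}}}{\mathbb P(V_T=0)}.$$
Let $\psi=\operatorname{avg}_T\varphi_T\beta_T$, where the average is over all such $T$.

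The votes outside $T$ are independent uniform signs, and they are independent of the ranks of the six items of $T$. By (a) and (b), every term $\varphi_T\beta_T$ has mean zero and satisfies $f_k\varphi_T\beta_T\ge0$.

For a piecewise polynomial function, Riemann sums of mesh $1/n$ have error $O(1/n)$, uniformly when some coordinates are held fixed. Requiring the grid coordinates to be distinct, or to avoid one or two given values, changes the average by another $O(1/n)$. Since also $\mathbb E\beta_T^2=1/\mathbb P(V_T=0)=O(\sqrt k)$, the function $\psi$ is a certificate for large $n$, with
$$\|\psi\|_1=1+O(1/n),\qquad\|\psi\|_2^2=O(\sqrt k).\tag{8}$$

Expand $\beta_T$ in the products $\chi_S=\prod_{l\in S}v_l$, for $S\subset[1,k]\setminus T$. The coefficient of $\chi_S$ is $\mathbb E[\chi_S\mid V_T=0]$. It equals $1$ for $S=\emptyset$, it vanishes for odd $|S|$, and it equals $-1/(k-4)$ for $|S|=2$. Thus
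$$\beta_T=1+\gamma_T+(\text{terms with }|S|\ge4),\qquad\gamma_T=-\frac{V_T^2-(k-3)}{2(k-4)} .$$
This also holds for $k=3$, where $\gamma_T=0$. Set
$$\psi_0=\operatorname{avg}_T\varphi_T,\qquad\psi_2=\operatorname{avg}_T\varphi_T\gamma_T .$$

The function $\varphi_T\chi_S$ changes sign under $|S|+1$ involutions that move disjoint sets of items: the swap of any one pair in $S$, and the simultaneous swap of the three pairs in $T$. A function of the ranks of at most $|S|$ items is invariant under one of these, and is therefore orthogonal to $\varphi_T\chi_S$. By (F2), we get $\hat\psi=\hat\psi_0$ at levels at most 2, and $\hat\psi=\hat\psi_0+\hat\psi_2$ at level 3.

**Levels at least 4.** The function $\psi$ depends on $2k\le n-5$ items, so only partitions with $\lambda_1\ge5$ contribute. By (F1), (F3) and (8),
$$\|\hat\psi(\lambda)\|_{\rm op}^2=O\Big(\frac{\sqrt k}{n^4}\Big)=\frac{O(n^{-1/2})}{kn^2}.$$

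**Level 3.** By (a), the functions $\varphi_T$ and $\varphi_{T'}$ are orthogonal when $T\cap T'=\emptyset$. At most a fraction $9/k$ of the pairs $(T,T')$ intersect, so $\|\psi_0\|_2^2=O(1/k)$. Since $\psi_0$ is bounded, $\|\psi_0\|_4=O(k^{-1/4})$.

Let $V=\sum_{l=1}^kv_l$, and define $\gamma$ like $\gamma_T$ with $V$ in place of $V_T$. From $\|V\|_8=O(\sqrt k)$ and $|V_T^2-V^2|\le6|V|+9$, we get $\|\gamma\|_4=O(1)$ and $\|\gamma_T-\gamma\|_2=O(k^{-1/2})$. Hence
$$\|\psi_2\|_2\le\|\gamma\|_4\|\psi_0\|_4+O(k^{-1/2})=O(k^{-1/4}).$$
Applying (F1) and (F3) to $\psi_0+\psi_2$ gives
$$\|\hat\psi(\lambda)\|_{\rm op}^2=O\Big(\frac1{\sqrt k\,n^3}\Big)=\frac{O(n^{-1/2})}{kn^2}.$$

**Levels at most 2.** For distinct items $a,b$ and distinct ranks $x,y$, let
$$G_{ab}(x,y)=\mathbb E[\psi_0\mid\sigma(a)=x,\ \sigma(b)=y].$$
Then
$$\|M_2(\psi_0)\|_{\rm F}^2=\frac1{n(n-1)}\sum_{a\ne b}\ \operatorname{avg}_{x\ne y}G_{ab}(x,y)^2 .\tag{9}$$
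The conditional expectation of a single $\varphi_T$ is zero if neither $a$ nor $b$ is an item of $T$, by (a). It is $O(1/n)$ if exactly one of them is, by (c). If both are, it equals the corresponding marginal of $\varphi$ at $(x/n,y/n)$, up to $O(1/n)$.

A given pair belongs to a fraction $3/k$ of the sets $T$, and two given pairs belong to a fraction $6/(k(k-1))$. So $G_{ab}$ is a main term plus an error. The error is $O(1/(kn))$, and it vanishes unless $a\le2k$ or $b\le2k$. The main term is zero except in two cases.

- For the $2k$ choices of $(a,b)$ within one pair, it is $\pm\frac3k\,r(x/n,y/n)$. Their mean squares add up to
$$2k\cdot\frac9{k^2}\Big(\frac13+o(1)\Big)=\frac{6+o(1)}k .$$
- For the $4k(k-1)$ choices from two different pairs, it is $\frac6{k(k-1)}$ times a marginal from (d). Their mean squares add up to at most
$$\frac{144\delta^2+o(1)}{k(k-1)}\le\frac{72\delta^2+o(1)}k .$$

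The errors occur for at most $4kn$ choices of $(a,b)$, so their mean squares add up to $O(1/(kn))$. The triangle inequality in (9) now gives
$$\|M_2(\psi_0)\|_{\rm F}^2\le\frac{6+72\delta^2+o(1)}{kn^2}.$$

By (F2) and the estimates at higher levels, the same bound holds for $\nu(\psi)^2$. Lemma 1 and (8) yield
$$\Gamma^*(f_k)\ge\frac{kn^2}{6+72\delta^2+o(1)},$$
uniformly in $k$. Choosing $\delta$ small and then $n$ large completes the proof. □

### A.3 Arbitrary rules

*Proof of Theorem 3.* Call $\{a,b\}\subset[1,t]$ *pivotal* if there is an ordering of the $t$ items in which $a$ and $b$ are adjacent and swapping them changes $F$. Call an item *relevant* if it belongs to a pivotal pair.

Any two orderings are joined by adjacent swaps of pairs on which they disagree. So $F$ is constant if there is no pivotal pair, and is a single comparison if there is exactly one. Under our assumption there are thus at least three relevant items. For each relevant $a$, fix a partner $b$, an ordering that shows $\{a,b\}$ to be pivotal, and a relevant item $c\notin\{a,b\}$. Let $\varepsilon_a$ be the value of $F$ on this ordering when $a$ is placed just above $b$.

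**Blocks and boxes.** Let $L=\lceil\log_2n\rceil$ and $\kappa=1/(8t+20)$. For $j=0,\dots,L$, *layer* $j$ consists of a lower zone and an upper zone of ranks. Each of these zones consists of $2t+5$ consecutive *blocks*, and each block is an interval of $\lfloor\kappa n/(j+1)^2\rfloor$ ranks. From bottom to top we place the lower zones of layers $0,\dots,L$, and then the upper zones of layers $L,\dots,0$. They fit in $[1,n]$, since their total size is at most $\frac n2\sum_{j\ge1}j^{-2}<n$. For large $n$, each block of layer $j$ has at least $\kappa n/(2(j+1)^2)$ ranks.

If $B_1<\dots<B_5$ are the five middle blocks of a zone, its two *windows* are $(B_1,B_2,B_3)$ and $(B_3,B_4,B_5)$.

A *box* $X$ is the set of permutations that put the items $1,\dots,t$ into $t$ prescribed distinct blocks. The rule $f_F$ is constant on a box. The *density* of $X$ is $p_X=\mathbb 1_X/\mathbb P(X)$. If all its blocks lie in layers at most $j$, then
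$$\|p_X\|_2=\mathbb P(X)^{-1/2}\le(2/\kappa)^{t/2}(j+1)^t.\tag{10}$$

The *profile* of a function $g$ is the matrix formed by the first $t$ columns of $M_1(g)$. Let $e(a,B)$ be the $n\times t$ matrix whose column $a$ is the uniform probability vector on $B$ and whose other columns vanish. The profile of $p_X$ is the sum of the $e(a,B)$ over the $t$ items and their blocks. For a relevant item $a$ and a window $J=(B,B',B'')$, set
$$\Delta(a,J)=\varepsilon_a\big(e(a,B'')-e(a,B)\big).$$

**Claim.** For each $j\in[1,L]$, each relevant $a$ and each window $J$ of layer $j$, there is a function $g$ of mean zero and profile $\Delta(a,J)$ that is a sum of terms $f_F\,p_X$. For each $i\in[1,j]$, this sum has $2^{j-i+1}$ terms built from blocks of layers $i-1$ and $i$, and it has no other terms.

We argue by induction on $j$. Let $J=(B,B',B'')$, and take the items $b,c$ and the ordering fixed for $a$. Put $b$ in $B'$. Put the items ranked above the pair $\{a,b\}$ in the upper zone of layer $j-1$, and those ranked below it in the lower zone, respecting their order. Do this so that $c$ is in one of the five middle blocks of its zone and no other item uses those five blocks. This is possible because there are $t$ spare blocks on each side.

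Form a box $X$ by putting $a$ in $B''$, and a box $Y$ by putting $a$ in $B$. Whichever middle block $c$ occupies in each box, we have $f_F=\varepsilon_a$ on $X$ and $f_F=-\varepsilon_a$ on $Y$. Thus
$$g_0=f_F\,p_X+f_F\,p_Y=\varepsilon_a(p_X-p_Y)$$
has mean zero.

If $j=1$, put $c$ in the same block in both boxes and take $g=g_0$. If $j>1$, let $B_1,\dots,B_5$ be the middle blocks of the zone of $c$, and let $J_1,J_2$ be its windows. Put $c$ in $B_1$ in one box and in $B_5$ in the other. One of the two ways of doing so gives $g_0$ the profile
$$\Delta(a,J)-\varepsilon_c\big(e(c,B_5)-e(c,B_1)\big)=\Delta(a,J)-\Delta(c,J_1)-\Delta(c,J_2).$$
Adding to $g_0$ the two functions given by the induction hypothesis for $(c,J_1)$ and $(c,J_2)$ proves the claim.

**Lower bound.** Apply the claim with $j=L$ and set $\psi=2^{-L}g$. This is a certificate for $f_F$. All its terms have the sign of $f_F$, so $\|\psi\|_1=\sum_{i=1}^L2^{1-i}\ge1$. By (10),
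$$\|\psi\|_2\le(2/\kappa)^{t/2}\sum_{i\ge1}2^{1-i}(i+1)^t,$$
which is bounded in terms of $t$. The Fourier coefficients of $\psi$ vanish above level $t$. At levels $2,\dots,t$, their squared norms are $O(n^{-2})$ by (F1) and (F3).

The profile of $\psi$ has a single nonzero column, of squared norm at most $2\cdot4^{-L}\le2/n^2$. The last $n-t$ columns of $M_1(\psi)$ are equal to one another, and each row of $M_1(\psi)$ sums to $\mathbb E\psi=0$. Each of those columns is therefore $-1/(n-t)$ times the nonzero column of the profile, and $\|M_1(\psi)\|_{\rm F}^2\le4/n^2$. By (F2), this covers levels 0 and 1. Hence $\nu(\psi)^2=O(n^{-2})$, and Lemma 1 gives $\Gamma^*(f_F)\ge c_Fn^2$.

**Upper bound.** Suppose that $\Gamma(K_\tau,f_F)$ is finite for some $n\ge t$. Restrict a separator to the permutations that fix $t+1,\dots,n$. On these, all Kendall features involving an item outside $[1,t]$ are constant. We obtain numbers $w_0$ and $w_{ab}$ such that
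$$f_F(\sigma)\Big(w_0+\sum_{a<b\le t}w_{ab}\operatorname{sign}(\sigma(a)-\sigma(b))\Big)\ge1$$
for every ordering of the first $t$ items. The same numbers work for every $n$ and every choice of $t$ items. Therefore $\Gamma(K_\tau,f_F)\le\binom n2\sum_{a<b}w_{ab}^2=O(n^2)$, which matches the lower bound. □
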